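# Minimax Regret Without a Q-Table: A Memory-Regret Trade-Off for Streaming Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic bandit with $K$ arms can be learned with near-optimal regret by an algorithm that reads the arms from a stream and stores $O(1)$ of them. Nothing comparable was known for reinforcement learning, where the value of an arm depends on what is being learned at other states. For a Markov decision process with $S$ states, $K$ arms per state and horizon $H$, the known sample-efficient algorithms store at least a Q-table of $SHK$ numbers.

We show that the Q-table is unnecessary. An algorithm that holds *one arm per state and step*, and $O(SH)$ words in total, has expected regret $\widetilde O(\sqrt{SKH^4T})$ over $T$ episodes. This memory is optimal up to the word size, since $\frac14SH\log K$ bits force linear regret. Our main result is that, for $K\ge H$, $\widetilde O(SH^2)$ words suffice for regret $\widetilde O(\sqrt{SKH^3T}+SKH^5)$. The leading term is the *minimax regret with unlimited memory*. A trade-off connects the two bounds. The main idea is to replace the statistics of individual arms by a short log of past value functions, from which useful information about an arm can be recovered cheaply.

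## 1 Introduction

In episodic reinforcement learning, a learner interacts with an unknown Markov decision process (MDP) for $T$ episodes of $H$ steps. At each step it is in one of $S$ states and pulls one of $K$ arms. It then receives a random reward and moves to a random state. Its regret is the reward it loses relative to an optimal policy. The stochastic multi-armed bandit is the case $S=H=1$.

When the arms are the items of a large catalogue, even one number per arm may be too much to store. This motivates the streaming model, in which arms arrive one at a time and only stored arms can be pulled. The difficulty is greater in an MDP, because each of the $SH$ state-step pairs has its own $K$ arms.

For bandits the price of small memory is well understood. Liau et al. [LPSY18] showed that $O(1)$ words suffice for near-optimal regret. Agarwal, Khanna and Patil [AKP22] determined how the regret exponent depends on the number of passes over the stream. They found that constant memory is essentially as good as any memory well below $K$.

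For MDPs, the memory-efficient algorithms are the *model-free* ones. They reduce the $S^2HK$ words of a transition model to the $SHK$ words of a Q-table [JABJ18], and they can attain the minimax regret $\widetilde\Theta(\sqrt{SKH^3T})$ for large $T$ [ZZJ20, LSCC21]. To our knowledge, no algorithm with memory sublinear in $K$ was known to have regret $\mathrm{poly}(S,K,H)\cdot\widetilde O(\sqrt T)$. One can run a streaming bandit algorithm on the set of all policies, but its regret is exponential in $SH$. This leaves a basic question.

*Does optimal reinforcement learning require remembering something about every arm?*

We show that it does not. The table compares our bounds with earlier ones, omitting logarithmic factors.

| Algorithm | Memory (words) | Regret |
|---|---|---|
| Model-based [ZCLD24] | $S^2HK$ | $\sqrt{SKH^3T}$ |
| Q-learning [JABJ18] | $SHK$ | $\sqrt{SKH^4T}$ + lower order |
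| Variance-reduced Q-learning [LSCC21] | $SHK$ | $\sqrt{SKH^3T}+SKH^6$ |
| **Theorem 2(i)** | $SH$ | $\sqrt{SKH^4T}$ |
| **Theorem 2(ii)**, $K\ge H$ | $SH^2$ | $\sqrt{SKH^3T}+SKH^5$ |

Our first algorithm keeps an optimistic value for each state-step pair. It goes through the arms of that pair, and pulls each until it has evidence that the arm is worth less than the stored value by a small amount. Once all arms have been rejected, it lowers the value by that amount and starts again.

This algorithm loses a factor $\sqrt H$ because errors add up along an episode. At each scale of accuracy a value must be lowered about $H$ times, and every arm is measured anew each time. Earlier optimal algorithms avoid repeated measurements by storing an accurate reference estimate for each arm, which our memory bound rules out.

Our second algorithm uses the fact that *an old value function is a certificate for all arms at once*. Suppose an arm was below some level at a past time. To reject it now, it may be enough to measure how far the values of its successors have fallen since then, and this quantity has small variance. We use a pseudorandom testing schedule under which an expensive measurement is likely to leave a tighter certificate behind. Then $H$ rounds of tests cost only polylogarithmically more than one.

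A short information-theoretic argument shows that memory below the size of one policy is of little use. Together with the upper bounds, it gives the following picture.

*Reinforcement learning has a sharp memory threshold at the size of a single policy. Below it the regret is linear. With $O(SH)$ words the regret is already optimal in $S$, $K$ and $T$, and a further factor $H$ of memory makes the leading term optimal in every parameter, up to logarithms.*

We do not know whether that last factor $H$ is necessary.

**Related Work.** After [LPSY18, MPK21, AKP22], the minimax regret of streaming bandits was refined in [Wan23, LZWL23] and characterized for all memory sizes, up to logarithms, in [HYZ25]. Joint limits on memory and adaptivity are studied in [HLZH26]. These works use the fact that an arm has a fixed mean that can be sampled directly. In an MDP the relevant mean moves as the learner improves elsewhere.

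Small-memory algorithms also exist for experts and adversarial bandits with oblivious losses [PR23, BGWWZ26, XWH+26]. One could try to run such an algorithm at every state, as V-learning [JLWY21] does with ordinary bandit algorithms. However, the losses at a state depend on the learner's past choices there. Against adaptive losses, even the experts problem requires memory polynomial in $K$ [PR23].

Several of our ingredients have precedents:

- Rejecting streamed arms against a stored threshold is the approach of [LPSY18, AKP22].
- Lowering an optimistic value only after a successful test appears in Delayed Q-learning [SLW+06]. Changing a label after one scan of the outgoing edges is familiar from push-relabel algorithms [GT88].
- We use the total variance argument of [AOM17], and the estimation of value differences of [SWW+18, ZZJ20].
- Our union bound over short descriptions of a run is similar in spirit to the "profiles" of [ZCLD24].
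- The use of Nisan's generator in streaming is due to Indyk [Ind06].

**Organization.** Section 2 defines the model, and Section 3 proves the lower bound. Section 4 contains the algorithms and their analysis, which are our main contribution. Section 5 lists open questions. Appendix A states the standard facts that we use.

## 2 Problem Setting

A *node* is a pair $x=(s,h)\in[S]\times[H]$, and $N=SH$ is the number of nodes. Each node has $K\ge2$ arms. Pulling arm $a$ at $x=(s,h)$ produces a fresh *outcome* $(r,x')$ from an unknown distribution that depends only on $(x,a)$. Here $r\in[0,1]$, and $x'$ is a node of the form $(s',h+1)$, or the terminal symbol $\bot$ if $h=H$.

Each episode starts at an arbitrary node $(s,1)$. Let $V^*(x)$ be the largest expected total reward obtainable from $x$. The regret $R_T$ is the sum, over the $T$ episodes, of $V^*$ at the starting node minus the reward collected.

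The arms of each node arrive in their own stream, with identifiers in $[K]$. Reading is free, and a stream may be read any number of times. An arm can be pulled only while it is held in memory. An algorithm uses $M$ bits if everything it carries from one pull to the next fits in $M$ bits. This includes the identities of the held arms and the positions in the streams.

**Remark 2.1.** The lower bound holds even with random access to the arms, a free clock, free random bits and unlimited memory within an episode. The upper bounds count workspace and random seeds, hold one arm per node, and allow the order of a stream to change adversarially between passes.

**Notation.** Logarithms are base 2. We set $L=\lceil C_0\log(SKHT)\rceil$ for a sufficiently large absolute constant $C_0$. A *word* has $O(L)$ bits, and $\widetilde O$ hides powers of $L$. We write $z^+=\max\{z,0\}$, and $\mathbb I$ for mutual information.

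## 3 A Regret Lower Bound Below the Size of One Policy

**Theorem 1.** *For all $S,K,H,T$ there is a distribution over MDPs on which every algorithm with $M$ bits of memory has*
$$\mathbb E[R_T]\ \ge\ HT\left(1-\frac{1+M/(SH)}{\log K}\right).$$
*In particular, $\mathbb E[R_T]\ge HT/4$ if $K\ge4$ and $M\le\frac14SH\log K$.*

A deterministic policy takes $SH\log K$ bits to describe. Thus, for large $K$, an algorithm with a vanishing fraction of this memory collects a vanishing fraction of the optimal reward.

### 3.1 Proof of Theorem 1

Give each node an independent, uniformly random special arm $\mathsf A_{s,h}$. The special arm pays 1 and all other arms pay 0. The states of every episode are independent and uniform, whatever arms are pulled. The optimal reward per episode is $H$.

By averaging, we may assume that the algorithm is deterministic. Fix an episode, let $\sigma$ be the memory content at its start, and put $\mathsf A_h=(\mathsf A_{s,h})_{s\in[S]}$. The states of this episode are independent of $(\sigma,\mathsf A_1,\dots,\mathsf A_H)$. Given these states, the arm pulled at step $h$ is a function of $(\sigma,\mathsf A_{<h})$. By Fact A.1, the expected reward at step $h$ is at most
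$$\frac1S\sum_s\frac{1+\mathbb I(\mathsf A_{s,h};\sigma,\mathsf A_{<h})}{\log K}\ \le\ \frac{1+\mathbb I(\mathsf A_h;\sigma\mid\mathsf A_{<h})/S}{\log K}.$$
The chain rule gives $\sum_h\mathbb I(\mathsf A_h;\sigma\mid\mathsf A_{<h})\le M$. So the expected reward of the episode is at most $(H+M/S)/\log K$. ∎

## 4 Limited Memory Algorithms for Streaming Reinforcement Learning

**Theorem 2.** *The following hold for all $S,K,H,T$ and every MDP.*

*(i) There is an algorithm with $O(SH)$ words of memory and*
$$\mathbb E[R_T]=O\big(L\sqrt{SKH^4T}\big).$$

*(ii) For every integer $1\le P\le\min\{K,H\}$, there is an algorithm with $O(SHPL^3)$ words of memory and*
$$\mathbb E[R_T]=O\left(L^4\sqrt{\frac{SKH^4T}{P}}+L^8\,SKH^3P^2\right).$$

Suppose $K\ge H$ and take $P=H$. For $T\ge SKH^7$ the regret is $\widetilde O(\sqrt{SKH^3T})$. Up to logarithms, this matches the lower bound for algorithms with unlimited memory [JABJ18, DMKV21]. When $K<H$, a Q-table already fits in $SH^2$ words.

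Apart from reading the streams, the first algorithm performs $O(1)$ word operations per pull. The second runs in polynomial time.

### 4.1 Algorithm

Throughout this section, the algorithm replaces each observed reward $r$ by $1/H$ with probability $r$, and by 0 otherwise. This divides $V^*$ and the expected regret by $H$. From now on $r$ and $V^*$ refer to the rescaled problem, while $R_T$ remains the original regret.

Both algorithms follow one template. Its parameters are an integer $c\ge1$ and a power of two $\eta\le1/64$. Our choices will satisfy $\log(1/\eta)\le L$.

The visits to a node numbered $2^\ell,\dots,2^{\ell+1}-1$ form its *stage* $\ell$, so a node has at most $L$ stages. During stage $\ell$ the node uses the decrement
$$\Delta=\min\{1/(2L),\ c\,2^{-\ell}\}.$$
A *sweep* of a node consists of one *test* for each of its arms.

> **Algorithm 1: Descending Values**
>
> Set $V(s,h)=(H-h+1)/H$ and $V(\bot)=0$, and start a sweep at every node. On each visit to a node $x$:
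>
> 1. Pull the arm under test at $x$ and give the outcome to the test.
> 2. If the test ends, start the test of the next arm in the sweep.
> 3. If no arm is left, the sweep is *completed*. Set $V(x)\leftarrow V(x)-\Delta$ and start a new sweep.
> 4. If this was the last visit of a stage, abandon the current sweep and start a new one.
>
> If step 3 would make $V(x)$ negative, freeze $V$ instead and play arbitrarily from then on.

Number the pulls $t=1,\dots,HT$. *Time $t$* is the moment just before pull $t$, and $V_t$ is the table at that time. Pull $t$ uses arm $a_t$ at node $x_t$, with decrement $\Delta_t$, and has outcome $(r_t,x_t')$. Let $\mathbb E_t$ denote expectation given everything that precedes this outcome. Define
$$q_t(x,a)=\mathbb E_{(r,x')\sim(x,a)}[r+V_t(x')],\qquad D_t=V_t(x_t)-r_t-V_t(x_t'),$$
$$g_t=\mathbb E_tD_t=V_t(x_t)-q_t(x_t,a_t),\qquad G=\mathbb E\sum_tg_t^+ .$$
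Both $V_t$ and $q_t$ take values in $[0,1]$ and are nonincreasing in $t$.

A test has at most $H$ *statistics* and some *rates* from the set $\Lambda=\{1/16,1/32,\dots,\eta\}$. A statistic assigns to each pull $t$ of the test a number $X_t\in[-4,4]$, computed from the outcome and the past. The test ends as soon as one of its statistics and one of its rates $\lambda$ satisfy
$$\sum_t(X_t-\lambda X_t^2)\ \ge\ L/\lambda,\tag{1}$$
where the sum is over the pulls of the test so far. A test that ends with pull $t$ is *sound* if $q_t(x_t,a_t)\le V_t(x_t)-\Delta_t$.

The next two lemmas apply to both algorithms.

**Lemma 4.1.** *There is an event $\mathcal E$ of probability at least $1-1/(HT)$ on which the following holds. For every test, each of its statistics, every $\lambda\in\Lambda$ and every initial segment $I$ of its pulls,*
$$\sum_{t\in I}\big(\mathbb E_tX_t-4\lambda\,\mathbb E_tX_t^2\big)-\frac L\lambda\ \le\ \sum_{t\in I}(X_t-\lambda X_t^2)\ <\ \sum_{t\in I}\mathbb E_tX_t+\frac L\lambda .$$

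*Proof.* For $|y|\le1/4$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+4y^2$. Take $y=\lambda X_t$. Then the running products of
$$\exp\big(\lambda X_t-\lambda^2X_t^2-\lambda\mathbb E_tX_t\big)\quad\text{and of}\quad\exp\big(-\lambda X_t+\lambda^2X_t^2+\lambda\mathbb E_tX_t-4\lambda^2\mathbb E_tX_t^2\big)$$
are nonnegative supermartingales. By Fact A.2, each reaches $e^L$ with probability at most $e^{-L}$. Take a union bound over at most $HT$ tests (indexed by their first pull), $H$ statistics and $L$ rates. ∎

We use two consequences on $\mathcal E$. First, if a test ends, then one of its statistics had $\mathbb E_tX_t>0$ at one of its pulls. Second, let $I'$ consist of all pulls of a test except the last, whether the test ended or was cut short. Condition (1) fails on $I'$, so each statistic and each rate of the test satisfy
$$\sum_{t\in I'}\mathbb E_tX_t\ \le\ \frac{2L}\lambda+4\lambda\sum_{t\in I'}\mathbb E_tX_t^2.\tag{2}$$

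**Lemma 4.2.** *Suppose that on $\mathcal E$ every test that ends is sound. Then on $\mathcal E$ the table is never frozen, and*
$$q_t(x,a)\le V_t(x)\quad\text{and}\quad V^*(x)\le V_t(x)\qquad\text{for all }t,x,a.\tag{3}$$
*Moreover, let $B$ be the total number of completed sweeps. Then:*

*(a) $\mathbb E[R_T]\le H(G+1)$;*

*(b) $\mathbb E\sum_tD_t^2\le2T+2G$;*

*(c) $\sum_t\Delta_t\le cNL$;*

*(d) $\mathbb E[B\,\mathbf 1_{\mathcal E}]\le2LN+2(HG+1)/c$.*

*Proof.* The first inequality in (3) holds initially. When a sweep of $x$ is completed, each arm has satisfied $q\le V(x)-\Delta$ at some moment of the sweep. Since $q$ never increases, the inequality survives the update. As $q\ge0$, the table is never frozen. The second inequality follows by backward induction on $h$.

Pull $t$ changes only the value of $x_t$. Hence, for every pull $t$,
$$V_t(x_t)=\sum_u(r_u+D_u),\tag{4}$$
where $u$ runs from $t$ to the end of the episode.

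(a) Apply (4) to the first pull of each episode and use (3). The complement of $\mathcal E$ contributes at most 1 to the rescaled regret.

(b) We have $D_t^2=(r_t+V_t(x_t'))^2-V_t(x_t)^2+2V_t(x_t)D_t$, and $(r_t+V_t(x_t'))^2\le V_t(x_t')^2+2r_t$. Over one episode the squared values telescope and the rewards sum to at most 1. Finally, $\mathbb E_t[V_t(x_t)D_t]\le g_t^+$.

(c) Each stage of each node contributes at most $c$.

(d) A node completes at most $2L$ sweeps with $\Delta=1/(2L)$. Any other completed sweep lies in a stage $\ell\ge1$ and has $\Delta=c2^{-\ell}$. On $\mathcal E$, the total decrease of $V(x)$ in stage $\ell$ is at most $V_t(x)-V^*(x)$ for each of the $2^{\ell-1}$ visits $t$ of stage $\ell-1$. Averaging over these visits and summing over stages gives
$$B\le2LN+\frac2c\sum_t\big(V_t(x_t)-V^*(x_t)\big)\qquad\text{on }\mathcal E.$$
The expected reward from pull $t$ to the end of its episode is at most $\mathbb E\,V^*(x_t)$. So (4) gives $\mathbb E\sum_t(V_t(x_t)-V^*(x_t))\le HG$. Restricting this expectation to $\mathcal E$ increases it by at most 1. ∎

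Part (d) bounds the number of sweeps in terms of $G$. Both proofs below bound $G$ in terms of the number of sweeps, and then choose $c$ large enough to solve for $G$.

### 4.2 Analysis for Minimal Memory

*Proof of Theorem 2(i).* A sweep is one pass over the stream. Each test has the single statistic $X_t=D_t-\Delta_t$ and the single rate $\eta$. A node stores its value, its visit count, its current arm with its stream position, and the sum in (1). The numbers involved are multiples of a common $1/\mathrm{poly}(SKHT)$, so this takes $O(1)$ words per node.

Work on $\mathcal E$. If a test ends, then $g_t>\Delta_t$ at one of its pulls. Since $g_t$ is nondecreasing during a test, the test is sound. So Lemma 4.2 applies, and $g_t\ge0$ for all $t$.

By (2), and since $X_t^2\le2D_t^2+2\Delta_t$ and $g_t\le1$, a test with pulls $I$ satisfies
$$\sum_{t\in I}g_t\le\frac{3L}\eta+\sum_{t\in I}\big(2\Delta_t+8\eta\,\mathbb E_tD_t^2\big).$$
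There are at most $K(B+NL)$ tests. Summing over them and using Lemma 4.2,
$$G\le1+\frac{3LK}\eta\left(3LN+\frac{2(HG+1)}c\right)+2cNL+16\eta(T+G).$$
Take $c=24LKH/\eta$. The coefficient of $G$ on the right is at most $1/2$, so
$$G=O\big(L^2NKH/\eta+\eta T\big).$$

Let $\eta$ be the largest power of two not exceeding $\min\{1/64,\,L\sqrt{NKH/T}\}$. If the second term is the minimum, then $G=O(L\sqrt{NKHT})$, and Lemma 4.2(a) gives the claim. Otherwise $T\le64L\sqrt{NKHT}$, and the trivial bound $R_T\le HT$ suffices. ∎

### 4.3 Tests That Reuse Old Certificates

In the proof above, every sweep may cost $\widetilde O(K/\eta)$. We now arrange that $P$ consecutive sweeps cost this much *together*, on average over the nodes. Round $P$ down to a power of two, $P=2^J$, and assume that
$$\eta\le\frac1{1024\,LP^3}.\tag{5}$$

**Eras and epochs.** The run is divided into *eras*. An era ends once $NP$ sweeps have been completed in it, counting all nodes.

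Every node opens a new *epoch* at the start of an era. It also opens one when it enters a new stage, or when it has completed $P$ sweeps in its current epoch. Opening an epoch abandons the sweep in progress. An era therefore contains at most $F=3NL$ epochs, which we number in order of opening. The decrement $\Delta$ is constant within an epoch.

**Depths.** At the start of an era, the algorithm draws a fresh seed for Nisan's generator (Fact A.3), with parameters given in Section 4.4. The output is divided into $J$-bit blocks. These are indexed in lexicographic order by the triples (epoch, arm, sweep) in $[F]\times[K]\times[P]$.

The *depth* of an arm in a sweep is the number of leading ones in its block. With truly random bits, the depth would be at least $d$ with probability $2^{-d}$, for $0\le d\le J$.

A sweep consists of $J+1$ passes over the stream, labelled $d=J,J-1,\dots,0$ in this order. Pass $d$ tests the arms of depth $d$. Within an epoch, let $\tau(p,d)$ be the time at which pass $d$ of sweep $p$ is finished.

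**The log.** The algorithm keeps a copy of $V$ from the start of the era. For each epoch of the era, it records the node, the opening time, the decrement and the times $\tau(p,d)$. These data determine $V_u$ for every past time $u$ of the era. They are erased when the era ends.

**The test.** Fix an epoch of a node $x$. Let $t_0$ be its opening time and $v=V_{t_0}(x)$. For an outcome $(r,x')$, define
$$\hat\delta=\Delta+\eta\big(v-r-V_{t_0}(x')\big)^2,\qquad Z_u(p,d)=v-p\Delta-d\,\hat\delta-r-V_u(x').$$

> **Algorithm 2: Test of arm $a$ in sweep $p$ of an epoch**
>
> Let $d_1,\dots,d_p$ be the depths of $a$ in sweeps $1,\dots,p$. Apply the stopping rule (1) with all rates in $\Lambda$ and the following statistics, evaluated on the outcome of pull $t$:
> $$X_t^0=Z_t(p,d_p),\qquad X_t^j=Z_t(p,d_p)-Z_{\tau(j,d_j)}(j,d_j)\quad(1\le j<p).$$

During sweep $p$ we have $V_t(x)=v-(p-1)\Delta\in[0,1]$. Also $d\hat\delta\le L(\Delta+\eta)\le1$. So each $Z$ above lies in $[-3,1]$, and the statistics lie in $[-4,4]$ as required.

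For a fixed arm $a$, let $\delta$ be the mean of $\hat\delta$ under the outcome distribution of $(x,a)$. It is positive and constant throughout the epoch. The mean of $Z_u(p,d)$ is the *margin*
$$\mu_u(p,d)=v-p\Delta-d\,\delta-q_u(x,a),$$
which is nondecreasing in $u$.

The test aims to certify that the current margin is positive. Statistic $X^0$ does this directly. Statistic $X^j$ does it by comparison with the margin certified in sweep $j$, and the reward cancels in this comparison. Deeper arms are tested earlier in the sweep and against a lower threshold.

### 4.4 Analysis for the Trade-Off

We first check soundness. We then assign each test a weight that controls its cost, and finally show that the total weight is small.

**Claim 4.3.** *On $\mathcal E$, if a test ends with pull $t$, then $\mu_t(p,d_p)>0$. In particular, the test is sound.*

*Proof.* Use induction on $p$. By the induction hypothesis and monotonicity, $\mu_{\tau(j,d_j)}(j,d_j)>0$ for all $j<p$. So at each pull $u\le t$ of the test, every statistic has conditional mean at most $\mu_u(p,d_p)\le\mu_t(p,d_p)$. One of these means is positive. It follows that $q_t(x,a)<v-p\Delta=V_t(x)-\Delta$. ∎

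Hence Lemma 4.2 applies.

**Weights.** Fix an epoch and an arm. Put $\tau(1,J+1)=t_0$ and $\tau(p,J+1)=\tau(p-1,0)$ for $p>1$. For a pass that is never finished, put $\tau(p,d)=\tau(p,d+1)$. For all $p\in[P]$ and $0\le d\le J$, define the *opening* and *closing* margins
$$\mathrm{op}(p,d)=\mu_{\tau(p,d+1)}(p,d),\qquad\mathrm{cl}(p,d)=\mu_{\tau(p,d)}(p,d).$$
We have $\mathrm{op}(p,d)\le\mathrm{cl}(p,d)$ and $\mathrm{cl}(p,d+1)=\mathrm{op}(p,d)-\delta$. Therefore
$$\mathrm{op}(p,d')\le\mathrm{cl}(p,d')\le\mathrm{op}(p,d)-\delta\qquad\text{whenever }d'>d.\tag{6}$$
This inequality is the purpose of the schedule. However the values move during a sweep, a greater depth gives a certificate that is tighter by at least $\delta$.

The *level* of $(p,d)$ is $\lfloor4\,\mathrm{op}(p,d)/\delta\rfloor$, and the level of sweep $p$ is that of $(p,d_p)$. Sweep $p$ is *covered* if
$$\mathrm{cl}(j,d_j)\le\mathrm{op}(p,d_p)-\delta/2\qquad\text{for some }j<p.$$
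Let $\omega(i)=2^{-\lfloor\log\max\{i,1\}\rfloor}$. If sweep $p$ is not covered and its level $i$ satisfies $-4(J+1)\le i<P$, its *weight* is $w_p=\omega(i)$. Otherwise $w_p=0$.

**Lemma 4.4.** *On $\mathcal E$, the test of the arm in sweep $p$, with set of pulls $I$, satisfies*
$$\sum_{t\in I}g_t\ \le\ O\!\left(\frac L\eta\right)\left(w_p+\frac1P\right)+O(L)\sum_{t\in I}\Big(\Delta_t+\eta\,\mathbb E_tD_t^2+\eta g_t\Big).$$

*Proof.* We begin with second moments. Fix $t\in I$, with outcome $(r,x')$, and write
$$Y=v-r-V_{t_0}(x'),\qquad U=V_{t_0}(x')-V_t(x'),\qquad b_j=j\Delta+d_j\hat\delta .$$
Then $\mathbb E_tY\ge0$ by (3), and $\mathbb E_tY^2\le\delta/\eta$. Also $U\in[0,1]$. For $j\le p$ we have $b_j\in[0,3]$ and $\mathbb E_tb_j\le2P\delta$.

Since $X_t^0=Y+U-b_p$, we get $\mathbb E_tU\le\mathbb E_tX_t^0+2P\delta$ and $(X_t^0)^2\le2Y^2+2U+6b_p$. With (5), this gives
$$\mathbb E_t(X_t^0)^2\le2\,\mathbb E_tX_t^0+3\delta/\eta .$$
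Similarly, $X_t^j=U_j-b_p+b_j$, where $U_j=V_{\tau(j,d_j)}(x')-V_t(x')\in[0,1]$. So $\mathbb E_tU_j\le\mathbb E_tX_t^j+2P\delta$ and $(X_t^j)^2\le2U_j+6b_p+6b_j$, which gives
$$\mathbb E_t(X_t^j)^2\le2\,\mathbb E_tX_t^j+28P\delta .$$

Let $I'$ be $I$ without its last pull, let $n=|I'|$, and abbreviate $\mu_t=\mu_t(p,d_p)=\mathbb E_tX_t^0$. Substitute the two moment bounds into (2) and use $8\lambda\le1/2$. For every $\lambda\in\Lambda$ we obtain
$$\sum_{t\in I'}\mu_t\le\frac{4L}\lambda+\frac{24\lambda n\delta}\eta,\tag{7}$$
$$\sum_{t\in I'}\big(\mu_t-\mathrm{cl}(j,d_j)\big)\le\frac{4L}\lambda+224\lambda Pn\delta\qquad(1\le j<p).\tag{8}$$
Throughout the test, $\mu_t\ge\mathrm{op}(p,d_p)$. We distinguish two cases. All rates chosen below belong to $\Lambda$ by (5).

**Case 1: the sweep is covered.** For a suitable $j$, every term on the left of (8) is at least $\delta/2$. Taking $\lambda=1/(1024P)$ in (8) gives $n\delta=O(LP)$. Taking $\lambda=P\eta$ in (7) then gives
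$$\sum_{t\in I'}\mu_t=O\!\left(\frac L{P\eta}+LP^2\right)=O\!\left(\frac L{P\eta}\right),$$
where the last step uses (5).

**Case 2: the sweep is not covered.** Let $i$ be its level. By (3), $\mathrm{op}(p,d_p)\ge-\Delta-J\delta$, so $i\ge-4(J+1)$. Put $\omega=\omega(\min\{i,P\})$. Then $\omega\le w_p+1/P$.

If $\omega\ge1/256$, take $\lambda=\eta$ in (7). This gives $\sum_{I'}\mu_t\le1024L\omega/\eta+24n\delta$.

If $\omega<1/256$, then $\mu_t\ge i\delta/4\ge\delta/(4\omega)$. Take $\lambda=\eta/(256\omega)$ in (7). Its last term is then at most half of its left side, so $\sum_{I'}\mu_t\le2048L\omega/\eta$.

Now $g_t=\mu_t+\Delta+d_p\delta$, and the last pull has $g_t\le1$. In both cases, therefore,
$$\sum_{t\in I}g_t\le O(L/\eta)(w_p+1/P)+O(L)\,\delta|I|.$$

It remains to bound $\delta$. For $t\in I$ we have $Y=D_t+(p-1)\Delta-U$. Since $\mathbb E_tY\ge0$, it follows that $\mathbb E_tU\le g_t+P\Delta$. Both $U$ and $(p-1)\Delta$ lie in $[0,1]$, so
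$$\mathbb E_tY^2\le2\,\mathbb E_tD_t^2+2P\Delta+2\,\mathbb E_tU\le2\,\mathbb E_tD_t^2+2g_t+4P\Delta .$$
Hence $\delta=\Delta+\eta\,\mathbb E_tY^2\le2\Delta+2\eta(\mathbb E_tD_t^2+g_t)$. ∎

We next bound the total weight. The depths influence which arms are pulled, and hence how the values move, so the margins are not independent of the depths. However, the margins are determined by the log, which is short compared with the number $NK$ of arms, up to logarithmic factors. This lets us take a union bound over all logs.

The log of an era can be written in $\kappa=O(NPL^3)$ bits, and we take $\kappa\ge L$. We use Nisan's generator with error $2^{-2\kappa}$, for programs whose width is a sufficiently large fixed polynomial in $SKHT$. Its seed has $O(\kappa L)$ bits.

**Lemma 4.5.** *With probability at least $1-1/(HT)$, in every era the sum of the weights over all epochs, arms and sweeps is $O(L^4NK)$.*

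*Proof.* Condition on everything before an era, and fix any log that could occur in it. This fixes $\delta$ and all opening and closing margins, for every epoch and arm. The weights are now functions of the depths alone. Suppose first that the depths come from truly random bits.

*One epoch and one arm.* Let $n_*$ be the number of sweeps with $d_p=J$. Let $n_i$ be the number of uncovered sweeps of level $i$ with $d_p<J$. The weight $W=\sum_pw_p$ satisfies
$$W\le n_*+\sum_{i=-4(J+1)}^{P-1}\omega(i)\,n_i .\tag{9}$$
The coefficients on the right sum to $\beta=5J+6$. Since $\Pr(d_p=J)=1/P$, we have $\mathbb E(3/2)^{n_*}\le e^{1/2}<2$.

Fix $i$. By (6), for each $p$ there is at most one $d^*<J$ such that $(p,d^*)$ has level $i$. Call sweep $p$ *relevant* if this $d^*$ exists and $d_p\ge d^*$. Given the earlier depths and the fact that $p$ is relevant, the events $d_p=d^*$ and $d_p>d^*$ each have probability $1/2$.

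If $d_p>d^*$, then (6) gives
$$\mathrm{cl}(p,d_p)\le\mathrm{op}(p,d^*)-\delta<(i-3)\delta/4 .$$
Every later sweep of level $i$ has opening margin at least $i\delta/4$, and is therefore covered.

Every sweep counted by $n_i$ is relevant and has $d_p=d^*$. So $n_i\ge m$ requires that the first $m$ relevant sweeps all have $d_p=d^*$. Thus $\Pr(n_i\ge m)\le2^{-m}$, which gives $\mathbb E(3/2)^{n_i}\le2$. By (9) and convexity,
$$\mathbb E\,(3/2)^{W/\beta}\le2 .$$

*All epochs and arms.* Different pairs (epoch, arm) use disjoint bits, and there are at most $FK$ pairs. By Markov's inequality,
$$\Pr\Big(\sum W\ge2\beta(FK+2\kappa)\Big)\le2^{FK}(9/4)^{-(FK+2\kappa)}\le2^{-2\kappa}.\tag{10}$$

*Pseudorandom bits.* For the fixed log, the event in (10) is decided by a read-once branching program of width $\mathrm{poly}(SKHT)$. Its state consists of three items:

- the running total, which is a multiple of $1/P$ not exceeding $FKP$;
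- the pair $(j,d_j)$ with the smallest closing margin so far, for the current epoch and arm;
- the progress made in reading the current depth.

By Fact A.3, the event has probability at most $2\cdot2^{-2\kappa}$ under the generator.

*All logs.* Take a union bound over at most $2^\kappa$ logs and at most $HT$ eras that contain a pull. Since $\kappa\ge L$, the failure probability is at most $1/(HT)$. Outside this failure event the bound holds for every log, and hence for the log that actually occurs. Finally, $2\beta(FK+2\kappa)=O(L^4NK)$ because $P\le K$. ∎

*Proof of Theorem 2(ii).* The log takes $O(NPL^2)$ words, and the sums in (1) take $O(NPL)$ words. The seed and the workspace of the generator take $O(NPL^3)$ words. This proves the memory bound.

Suppose the events of Lemmas 4.1 and 4.5 both hold. An era has at most $FKP$ tests, so the sum of $w_p+1/P$ over its tests is $O(L^4NK)$. There are at most $1+B/(NP)$ eras. Summing Lemma 4.4 over all tests gives
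$$\sum_tg_t\le O\!\left(\frac{L^5NK}\eta\right)\left(1+\frac B{NP}\right)+O(L)\sum_t\big(\Delta_t+\eta\,\mathbb E_tD_t^2+\eta g_t\big).$$
Here $g_t\ge0$ by (3), and the two failure events contribute at most 2 to $G$. Take expectations and apply Lemma 4.2(b)–(d). For an absolute constant $C\ge256$,
$$G\le C\left(\frac{L^6NK}\eta+\frac{L^5KH}{\eta cP}\,G+L^2cN+L\eta\,(T+G)\right).$$

Let $\eta$ be the largest power of two not exceeding
$$\min\left\{\frac1{4CLP^3},\ \ L^3\sqrt{\frac{NKH}{PT}}\right\},$$
and let $c=\lceil4CL^5KH/(P\eta)\rceil$. Then (5) holds, and the coefficient of $G$ on the right is at most $1/2$. Using $P\le H$, we conclude that
$$G=O\!\left(\frac{L^7NKH}{P\eta}+L\eta T\right)=O\!\left(L^4\sqrt{\frac{NKHT}P}+L^8NKHP^2\right).$$
Lemma 4.2(a) and $N=SH$ complete the proof. ∎

## 5 Discussion and Conclusion

We have shown that the memory needed for reinforcement learning depends on the number of arms only through logarithms. Memory comparable to one policy is necessary for sublinear regret. It is also sufficient for regret within $\widetilde O(\sqrt H)$ of the optimum, and a further factor $\widetilde O(H)$ of memory removes this gap from the leading term.

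Three questions remain open. First, we have no lower bound showing that the trade-off between $SH$ and $SH^2$ words is tight. It is possible that $\widetilde O(SH)$ words already give the minimax regret. Second, we do not know whether the additive term $SKH^5$ can be removed with memory independent of $K$. Third, we placed no limit on the number of passes. It would be interesting to find the analogue for MDPs of the pass-regret trade-off of [AKP22].

## References

- [AKP22] A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT 2022.
- [AOM17] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
- [BGWWZ26] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533.
- [CT06] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
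- [DMKV21] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.
- [GT88] A. V. Goldberg, R. E. Tarjan. A new approach to the maximum-flow problem. J. ACM, 1988.
- [HLZH26] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.
- [HYZ25] Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- [JABJ18] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS 2018.
- [JLWY21] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
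- [LPSY18] D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS 2018.
- [LSCC21] G. Li, L. Shi, Y. Chen, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.
- [LZWL23] S. Li, L. Zhang, J. Wang, X.-Y. Li. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903.
- [MPK21] A. Maiti, V. Patil, A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. NeurIPS 2021.
- [Nis92] N. Nisan. Pseudorandom generators for space-bounded computation. Combinatorica, 1992.
- [PR23] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.
- [SLW+06] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, M. L. Littman. PAC model-free reinforcement learning. ICML 2006.
- [SWW+18] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
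- [Wan23] C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023.
- [XWH+26] S. Xing, K. Wu, H. He, Y. Guo, Y. Shi. Agentic group evolution for frontier scientific discovery, Appendix D. arXiv:2612.00750.
- [ZCLD24] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024; arXiv:2307.13586.
- [ZZJ20] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

## A Preliminaries

**Fact A.1** (see [CT06], Chapter 2). *If $\mathsf A$ is uniform on $[K]$, then every function $f$ of a random variable $\mathsf Z$ satisfies Fano's inequality*
$$\Pr(f(\mathsf Z)=\mathsf A)\le\frac{1+\mathbb I(\mathsf A;\mathsf Z)}{\log K}.$$
*If $\mathsf A_1,\dots,\mathsf A_n$ are independent, then $\sum_i\mathbb I(\mathsf A_i;\mathsf Z)\le\mathbb I(\mathsf A_1,\dots,\mathsf A_n;\mathsf Z)$.*

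**Fact A.2** (Ville's inequality). *A nonnegative supermartingale that starts at 1 ever reaches a value $y>0$ or higher with probability at most $1/y$.*

A *read-once branching program* of length $n$ and width $w$ reads $n$ bits in order while keeping one of $w$ states, and then accepts or rejects. Its transitions may depend arbitrarily on the position.

**Fact A.3** ([Nis92]). *For all $n,w\ge2$ and $\varepsilon\in(0,1)$, there is an explicit map from $m=O(\log n\cdot\log(nw/\varepsilon))$ bits to $n$ bits with the following property. For every read-once branching program of length $n$ and width $w$, the acceptance probabilities on a uniform input and on the image of a uniform seed differ by at most $\varepsilon$. Any output bit can be computed from the seed in $O(m)$ space and $\mathrm{poly}(m)$ time.*
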